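# An ETH-Tight Time–Approximation Tradeoff for Power-Aggregated Multi-risk Extended Markov Ratio Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

A multi-risk Extended Markov Ratio Decision Process (EMRDP) asks for a policy that maximizes expected reward over a concave aggregate of $m$ expected risks. Existing runtime guarantees treat $m$ as a constant. When $m$ is large, a natural shortcut is to add up the risks in groups and optimize against the group totals. We show that, for the power aggregator $\sum_i\alpha_i^\omega$ with fixed rational $\omega\in(0,1)$, this shortcut has the best possible exponent under the Exponential Time Hypothesis (ETH). For every rational $\delta\in[0,1)$, it gives an $O(m^{(1-\delta)(1-\omega)})$-approximation in time $2^{O(m^\delta)}|I|^{O(1)}$, where $|I|$ is the input size. No algorithm with that running time lowers the exponent of the ratio by any $\varepsilon>0$. For $\delta=0$, assuming $\mathrm P\ne\mathrm{NP}$ suffices. The lower bound holds with two actions, in both the discounted and the average reward model, and when the sum of the risks is monotone in the action. We also treat instances in which every individual risk is monotone. For these, with an explicit non-separable aggregator, ETH rules out even an exponentially poor approximation in time $F(m)|I|^{o(m)}$.

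## 1 Introduction

A decision maker in a Markov Decision Process (MDP) is often exposed to many sources of risk, for instance one per asset, machine or counterparty. Ratio objectives weigh these exposures against reward without fixing a budget for each. Derman (1962) studied the ratio of two linear criteria, and Zadorojniy, Osogami, and Davidovich (2023) raised the denominator to a power $\omega$. Zadorojniy, Davidovich, and Osogami (2025) introduced the multi-risk EMRDP, whose denominator is a concave aggregate of $m$ risks. Their main example is the power aggregator.

Their algorithm visits the vertices of a subdivision of an $m$-dimensional polytope. With $n$ states, $k$ actions and $m$ fixed, they state a bound of $O(n^{2m+3}k^{m+1})$ operations under a monotonicity assumption. For fixed $m$, approximation schemes also follow from Papadimitriou and Yannakakis (2000) and Mittal and Schulz (2013). These results leave open what can be guaranteed when time exponential in $m$ is unaffordable.

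The closest lower bounds concern concave minimization. Minimizing $\sum_i\alpha_i^\omega$ over a polyhedron is strongly NP-hard (Ge, Jiang, and Ye 2011), and concave-penalized regression is hard to approximate additively (Chen et al. 2017). A Boolean relative, Minimum Monotone Satisfying Assignment, is NP-hard within almost polynomial factors (Dinur and Safra 2004). It is hard within polynomial factors under planted-subgraph conjectures (see Chlamtáč, Makarychev, and Vakilian 2023), and its parameterized approximability has also been studied (Marx 2013; Guruswami et al. 2026). A tight tradeoff between time and ratio is known for Independent Set (Chalermsook, Laekhanukit, and Nanongkai 2013). We know of no such tradeoff for the power aggregator, even over arbitrary polytopes.

In this work, we determine that tradeoff. Under ETH, the best ratio achievable in time $2^{O(m^\delta)}|I|^{O(1)}$ is
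$$m^{(1-\delta)(1-\omega)},$$
up to an arbitrarily small change in the exponent. For the quasi-Sharpe exponent $\omega=1/2$, polynomial time buys a ratio of $\sqrt m$, time $2^{O(\sqrt m)}$ buys $m^{1/4}$, and a constant ratio is out of reach for every $\delta<1$. The hard instances are obtained by splitting one monotone risk into $m$ parts. Zadorojniy, Davidovich, and Osogami (2025) illustrate the difficulty of such splitting with two risks in Grid World, and our result measures its worst-case price.

A gap reduction with an unspecified polynomial blow-up would not give this curve. For every $\chi>1$, we must encode a formula of size $N$ with $m\approx N^\chi$ risks. A satisfying assignment must touch only about $N$ of them, while an unsatisfiable formula must force exposure across a constant fraction of all $m$. Moreover, an MDP has no side constraints that make decisions at different states agree. Agreement has to be enforced by the concavity of the aggregator alone.

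We use several ideas from coding theory and proof systems. Random folding of polynomials comes from the FRI protocol (Ben-Sasson et al. 2018). Singling out a member of a list by a random evaluation comes from DEEP-FRI (Ben-Sasson et al. 2020), and Marx (2013) uses hashing to a similar end. Our list bound adapts the arguments of Guruswami and Rudra (2008) and Guruswami, Umans, and Vadhan (2009). Umans (1999) used dispersers to amplify gaps in solution weight. Our contribution is to combine these ideas in a decision process of polynomial size whose intended policy touches a nearly linear number of risks.

The argument runs as follows. Theorem 3 gives the upper bound. Lemma 1 turns episodic processes into EMRDPs. We then build a process in which any quarter of the risks can account for only a short list of polynomials (Lemma 2). Satisfiable formulas give concentrated risk (Proposition 4), and formulas far from satisfiable give dispersed risk (Proposition 5). The matching lower bound follows (Theorem 6). Theorem 7 treats instances in which all risks are monotone.

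## 2 Background

### Multi-risk Extended Markov Ratio Decision Processes

We follow the model of Zadorojniy, Davidovich, and Osogami (2025). An instance $I$ has $n$ states, a finite set of actions, transition probabilities, an initial distribution, a reward vector $r$, and risk vectors $d_1,\dots,d_m$. All data are rational, and $|I|$ is their binary length.

For a discount factor $\beta<1$, the occupation measure of a stationary, possibly randomized, policy $\pi$ is
$$\rho^\pi(s,a)=(1-\beta)\sum_{t\ge0}\beta^t\,\mathbb P^\pi(S_t=s,A_t=a).$$
The value $\beta=1$ denotes the average reward model, where $\rho^\pi$ is the Cesàro limit of these probabilities. Put $\mathfrak r(\pi)=r^\top\rho^\pi$, $\mathfrak d_i(\pi)=d_i^\top\rho^\pi$ and $\mathfrak d=(\mathfrak d_1,\dots,\mathfrak d_m)$. For an increasing concave aggregator $\varphi$, the problem EMRDP$(\varphi)$ is to maximize
$$J(\pi)=\frac{\mathfrak r(\pi)}{\varphi(\mathfrak d(\pi))}.$$
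An *$R$-approximation* returns a stationary policy with $J(\pi)\ge J^*/R$, where $J^*$ is the optimum. Algorithms are deterministic throughout. The *power aggregator* is $\varphi_\omega(\alpha)=\sum_{i=1}^m\alpha_i^\omega$.

The model comes with four assumptions. We write $\pi^{s,a}$ for the policy $\pi$ with its action at $s$ changed to $a$.

**Assumption 1 (Uniqueness).** For each feasible $\alpha$, exactly one policy maximizes $\mathfrak r(\pi)$ subject to $\mathfrak d(\pi)=\alpha$.

**Assumption 2 (Irreducibility).** Each deterministic policy induces an irreducible chain.

**Assumption 3 (Positiveness).** Each policy has $\mathfrak r(\pi)\ge0$ and $\mathfrak d_i(\pi)>0$ for all $i$.

**Assumption 4 (Monotonicity).** The actions can be ordered so that $\mathfrak d_i(\pi^{s,a_1})<\dots<\mathfrak d_i(\pi^{s,a_k})$ for every deterministic $\pi$, state $s$ and risk $i$.

Under Assumption 2, the occupation measures form a polytope $\Omega$, described by linear flow equations and $\rho\ge0$. Its vertices come from deterministic policies, and normalizing $\rho$ at each state recovers its policy (Altman 1999).

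### Complexity Tools

ETH implies that 3SAT with $N_0$ clauses cannot be decided in time $2^{o(N_0)}$ (Impagliazzo, Paturi, and Zane 2001). We use two further published results.

**Theorem 1 (Dinur 2007, building on Ben-Sasson and Sudan 2008).** *There are a rational $\gamma\in(0,1)$ and a polynomial-time map from 3CNF formulas with $N_0$ clauses to 3CNF formulas with $N_0(\log N_0)^{O(1)}$ variables and clauses, with the following properties. Satisfiable inputs have satisfiable outputs. If the input is unsatisfiable, every assignment falsifies at least a $\gamma$ fraction of the output clauses.*

**Theorem 2 (Guruswami, Umans, and Vadhan 2009).** *For positive integers $\mu$ and $\iota\ge2\mu$, there is a polynomial-time computable map*
$$\mathrm{Ext}:\{0,1\}^\iota\times\{0,1\}^{O(\log\iota)}\to\{0,1\}^\mu$$
*with the following property. If the first argument is uniform on a set of at least $2^{2\mu}$ strings, and the second (the seed) is independent and uniform, then the output is within total variation distance $1/4$ of uniform.*

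## 3 Approximating Multi-risk EMRDP

The algorithm merges the risks into $g$ groups and applies standard budget enumeration to the group totals.

> **Algorithm 1: Merged-risk EMRDP**
>
> 1. Partition $[m]$ into $g$ nonempty groups of size at most $\lceil m/g\rceil$. Let $\bar d_j$ be the sum of the risk vectors in group $j$.
> 2. Compute the minimum $\tau_-$ and the maximum $\tau_+$ of $\sum_i d_i^\top\rho$ over $\Omega$.
> 3. For each $\tau\in2^{\mathbb Z}\cap[\tau_-,\,2g^{\lceil1/\omega\rceil}\tau_+]$ and each vector of positive integers $(\lambda_1,\dots,\lambda_g)$ with sum at most $2g$:
>    - let $\bar\alpha_j$ be the least element of $2^{\mathbb Z}$ that is at least $\tau(\lambda_j/g)^{1/\omega}$;
>    - maximize $r^\top\rho$ over $\rho\in\Omega$ subject to $\bar d_j^\top\rho\le\bar\alpha_j$ for all $j$;
>    - if this program is feasible, record the pair $(\rho,\tau)$.
> 4. Return the policy of a recorded pair maximizing $r^\top\rho/\tau^\omega$.

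**Theorem 3.** *Fix a rational $\omega\in(0,1)$. Under Assumptions 2 and 3, for every $1\le g\le m$, Algorithm 1 is an $8\lceil m/g\rceil^{1-\omega}$-approximation for EMRDP$(\varphi_\omega)$ and runs in time $4^g|I|^{O(1)}$.*

*Proof.* The numbers $\tau_\pm$ are positive and have polynomial length, so there are polynomially many values of $\tau$. There are $\binom{2g}{g}\le4^g$ vectors $\lambda$. Since $\omega$ is a fixed rational, all comparisons can be made exactly. This gives the running time.

Put $\psi(\rho)=\sum_j(\bar d_j^\top\rho)^\omega$ and $R=\lceil m/g\rceil^{1-\omega}$. Subadditivity and concavity of $t\mapsto t^\omega$ give
$$\psi(\rho^\pi)\le\varphi_\omega(\mathfrak d(\pi))\le R\,\psi(\rho^\pi).$$
Every recorded pair satisfies $\psi(\rho)\le\sum_j\bar\alpha_j^\omega\le2(2\tau)^\omega\le4\tau^\omega$. Its policy therefore has value at least $r^\top\rho/(4R\tau^\omega)$.

Let $\rho^*$ be optimal. Since $\psi(\rho^*)^{1/\omega}\in[\tau_-,g^{1/\omega}\tau_+]$, some enumerated $\tau$ satisfies $\psi(\rho^*)\le\tau^\omega\le2\psi(\rho^*)$. The positive integers $\lambda_j=\lceil g(\bar d_j^\top\rho^*/\tau)^\omega\rceil$ sum to at most $2g$, and $\rho^*$ is feasible for the corresponding program. The pair recorded there has
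$$\frac{r^\top\rho}{\tau^\omega}\ge\frac{r^\top\rho^*}{2\psi(\rho^*)}\ge\frac{J^*}2.$$
The returned policy thus has value at least $J^*/(8R)$. ∎

Taking $g=\lceil m^\delta\rceil$ gives ratio $O(m^{(1-\delta)(1-\omega)})$ in time $2^{O(m^\delta)}|I|^{O(1)}$.

## 4 An Algebraic Perspective

### Layered Processes

**Definition 1.** A *layered process* has disjoint layers of states $\mathcal S_0=\{s_0\},\mathcal S_1,\dots,\mathcal S_{H-1}$, with $\mathcal S_H:=\mathcal S_0$. Each state has at least one move. A move $a$ at $s\in\mathcal S_\ell$ has a distribution on $\mathcal S_{\ell+1}$, a *gain* $c_0(s,a)\ge0$, and *costs* $c_1(s,a),\dots,c_m(s,a)\ge0$, all rational. An *episode* consists of $H$ steps from $s_0$. We write $x_i(\pi)$ for the expected total of $c_i$ in an episode, and $x=(x_1,\dots,x_m)$.

The process is *balanced* if $\sum_{i=1}^mc_i(s,a)$ depends only on the layer of $s$.

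A process with two moves $a_1,a_2$ per state is a *stopping process* if each layer other than $\mathcal S_0$ has an *idle* state with the following property. Move $a_1$ at any state, and move $a_2$ at an idle state, have zero cost and lead to the next idle state (to $s_0$ from the last layer).

Any layered process can be given two moves per state at polynomial expense. Replace each state by a binary tree, using the same depth everywhere. The last edges of the tree execute the original moves, repeated as needed, and the other edges have no gain or cost. This preserves balance and the set of achievable vectors $(x_0,x)$.

**Lemma 1.** *Fix a rational $\beta\in(0,1]$. Given a layered process with two moves per state and a rational $\eta\in(0,1)$, one can construct in polynomial time an EMRDP on the same states and actions that satisfies Assumptions 1–3 and*
$$|\mathfrak r(\pi)-x_0(\pi)|\le\eta,\qquad|\mathfrak d_i(\pi)-x_i(\pi)|\le\eta$$
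*for all $\pi$ and $i$. If the process is balanced, the single risk $\sum_id_i$ satisfies Assumption 4. If it is a stopping process, all $m$ risks satisfy Assumption 4.*

*Proof.* Let $C\ge1$ bound all gains and costs, and put $\theta=\eta/(6H^2C)$. Start at $s_0$. With probability $\theta$, replace each transition by a move to a uniform state of the next layer. This gives Assumption 2.

The chain is at $s_0$ exactly at the multiples of $H$. Hence, for $s\in\mathcal S_\ell$, the value $\rho^\pi(s,a)$ is the probability that an episode uses $(s,a)$, multiplied by
$$w_\ell=\beta^\ell/(1+\beta+\dots+\beta^{H-1}).$$
Number the state-action pairs by $j(s,a)\in[2n]$, and set
$$d_i(s,a)=\frac{c_i(s,a)+\theta+\theta2^{-\ell}\,\mathbf 1[a=a_2]}{w_\ell},\qquad r(s,a)=\frac{c_0(s,a)}{w_\ell}+\zeta^{j(s,a)},$$
where $0<\zeta\le\eta/2$ is chosen below. Assumption 3 is immediate. Original and modified episodes can be coupled to agree with probability at least $1-H\theta$. Each error in the statement is therefore at most $H^2C\theta+2H\theta+\zeta\le\eta$.

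*Uniqueness.* We use the usual perturbation argument (Megiddo and Chandrasekaran 1989). Every edge of a polytope $\{\rho\in\Omega:d_i^\top\rho=\alpha_i\ \forall i\}$ is parallel to a support-minimal kernel vector $v$ of its constraint matrix. This matrix does not depend on $\alpha$. By Cramer's rule, we can compute an integer $M$ of polynomial length such that every such $v$ can be scaled to be integral with $\|v\|_\infty\le M$. Enlarge $M$ to bound a common denominator of the numbers $c_0(s,a)/w_\ell$, and take $\zeta=\min\{\eta/2,1/(4M^2)\}$.

The sum $\sum_j\zeta^jv_j$ is nonzero, since its first nonzero term dominates the rest. Its absolute value is less than $1/M$. The remaining part of $r^\top v$ is either zero or at least $1/M$ in absolute value. Thus $r^\top v\ne0$, so no edge is optimal and Assumption 1 holds.

*Monotonicity.* Fix a deterministic policy and change its action at $s\in\mathcal S_\ell$ from $a_1$ to $a_2$. The probability that an episode reaches $s$ is positive and unchanged. Conditional on reaching $s$, the terms $\theta2^{-j}\mathbf 1[a=a_2]$ contribute an increase of at least $\theta(2^{-\ell}-\sum_{\ell<j<H}2^{-j})>0$ to each risk. Let $\Delta_i$ be the change in the expected remaining total of $c_i$.

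In a balanced process, $\sum_{i=1}^m\Delta_i=0$, which proves the first claim.

In a stopping process, backward induction shows that the idle state has the least expected remaining $c_i$-cost in its layer. Indeed, suppose this holds in the next layer. The uniform part of the transition is the same for all moves, so no move is cheaper than a free move toward the next idle state. Both moves at an idle state are of this kind, and so is $a_1$ everywhere. This continues the induction and gives $\Delta_i\ge0$. ∎

### Windows and Lists

Fix a rational $\chi>1$ and an integer $b\ge2$. Define the constants
$$B=2^b,\qquad\sigma=\lceil4b\chi\rceil,\qquad\kappa=4(\sigma+1)B+2.$$
Let $N=B^D$ be sufficiently large in terms of these constants. Choose
$$h=2^D=N^{1/b},\qquad m=2^\mu\in[N^\chi,2N^\chi),\qquad\text{a prime }p\in(N^2,2N^2].\tag{1}$$
Then $m^2\le h^\sigma\le p^\sigma$.

Let $\mathcal P_\ell$ be the space of polynomials over $\mathbb F_p$ of degree less than $B^\ell$. The *window* of a polynomial $f$ at $y$ is
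$$f\langle y\rangle=(f(y),f(y+1),\dots,f(y+\sigma-1))\in\mathbb F_p^\sigma.$$
For $0\le\ell<D$, let $Y_\ell=\{1,\dots,2\sigma hB^\ell\}$. Since $N$ is large, these are distinct elements of $\mathbb F_p$.

Encode each $u\in\mathbb F_p^\sigma$ by $\sigma\lceil\log_2p\rceil\ge2\mu$ bits. Let $E(u)\in\mathbb Q^m$ be the distribution of $\mathrm{Ext}(u,\cdot)$ under a uniform seed. It is a probability vector with $(\log N)^{O(1)}$ nonzero entries, and it will be the cost of announcing the window $u$.

For $T\subseteq[m]$, call $u$ *exposed* if $E(u)$ puts mass at least $1/2$ outside $T$.

**Lemma 2.** *For each $T\subseteq[m]$ with $|T|\le m/4$, there is a list $L\subseteq\mathcal P_D$ with $|L|\le p^\sigma$ and the following property. If $\ell<D$ and $f\in\mathcal P_\ell\setminus L$, then $f\langle y\rangle$ is exposed for at least half of the points $y\in Y_\ell$.*

*Proof.* Let $U$ be the set of windows that are not exposed. If $|U|\ge m^2$, a uniform element of $U$ and a uniform seed give an output in $T$ with probability greater than $1/2$, contradicting Theorem 2. So $|U|<h^\sigma$. By counting coefficients, some nonzero polynomial $Q$ over $\mathbb F_p$ in $\sigma$ variables, of degree less than $h$ in each, vanishes on $U$. Define
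$$L=\{f\in\mathcal P_D:\ Q(f(X),f(X+1),\dots,f(X+\sigma-1))=0\text{ in }\mathbb F_p[X]\}.$$
For $f\in\mathcal P_\ell\setminus L$, the displayed polynomial is nonzero and has degree less than $\sigma hB^\ell=|Y_\ell|/2$. Every $y$ with $f\langle y\rangle\in U$ is one of its roots. This proves the stated property.

To bound $|L|$, let $\vartheta$ be a root of the Artin–Schreier polynomial $X^p-X-1$, which is irreducible over $\mathbb F_p$. Then $\vartheta^{p^j}=\vartheta+j$, so $f(\vartheta+j)=f(\vartheta)^{p^j}$. For $f\in L$, the element $f(\vartheta)$ is therefore a root of
$$Q(Z,Z^p,\dots,Z^{p^{\sigma-1}}).$$
Since $h\le p$, distinct monomials of $Q$ give distinct powers of $Z$. This polynomial is thus nonzero, of degree less than $p^\sigma$. Finally, $f\mapsto f(\vartheta)$ is injective on polynomials of degree less than $p$. ∎

### The Folding Process

Each $f\in\mathcal P_{\ell+1}$ can be written uniquely as $f=\sum_{j=0}^{B-1}X^{jB^\ell}f_j$ with $f_j\in\mathcal P_\ell$. Its *fold* at $t\in[2B]$ is
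$$f^{[t]}=\sum_{j=0}^{B-1}t^jf_j\in\mathcal P_\ell.$$
Vandermonde matrices are invertible, so any $B$ polynomials of $\mathcal P_\ell$, prescribed as the folds at $B$ distinct values of $t$, determine exactly one $f\in\mathcal P_{\ell+1}$.

A state cannot store a whole polynomial. It will store a constant number of asserted values.

**Definition 2.** A *claim* consists of points $\xi=(z_1,\dots,z_\kappa,y,y+1,\dots,y+\sigma-1)$ in $\mathbb F_p$ and values $v\in\mathbb F_p^{\kappa+\sigma}$. The first $\kappa$ values are its *fingerprint* and the others are its *window*. A polynomial $f$ *fits* the claim if $f(\xi_i)=v[i]$ for all $i$. An *$\ell$-split* of the claim is a tuple $v_0,\dots,v_{B-1}\in\mathbb F_p^{\kappa+\sigma}$ with
$$v[i]=\sum_{j=0}^{B-1}\xi_i^{\,jB^\ell}\,v_j[i]\quad\text{for all }i.$$

A split always exists: take $v_0=v$ and the other vectors zero.

Let $\Phi$ be a 3CNF formula with variables indexed in $[N]$ and at most $N$ clauses. An episode of its *folding process* runs as follows. Nature's draws are uniform and independent, and $e_1$ is the first unit vector of $\mathbb Q^m$.

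1. **Commit.** Nature draws $z\in\mathbb F_p^\kappa$. The agent names a fingerprint.
2. **Open.** Nature draws a clause. The agent names one of its literals, say on variable $y$, and a window whose first entry is the value in $\{0,1\}$ that makes this literal true. This completes a claim.
3. For $\ell=D-1,\dots,0$:
   - **Fold.** The agent names an $\ell$-split. Nature then draws $t\in[2B]$, and the values of the claim become $\sum_jt^jv_j$.
   - **Probe.** Nature tosses a coin. On heads, the claim is kept and the cost is $e_1$. On tails, nature draws a new $y\in Y_\ell$, the agent names a new window $u$, and the cost is $E(u)$. In both cases $z$ and the fingerprint are kept.
4. **Close.** The cost is $e_1$ if a constant polynomial fits the claim, and $(1/m,\dots,1/m)$ otherwise.

The first step has gain 1. All other gains and costs are zero.

Each draw and each choice occupies a layer, with dummy steps after heads so that both branches of a probe pay in the same layer. The process is then balanced, and $\|x(\pi)\|_1=D+1$ for every $\pi$.

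A state records its layer, the current (possibly partial) claim, the data of the current step, and all earlier draws of $t$. There are $O(D)$ layers and at most $(2B)^D=hN$ sequences of draws in each. The remaining data, and each move, are described by a constant number of field elements. The process can therefore be constructed in time polynomial in $N$.

### Concentrated and Dispersed Risk

**Proposition 4.** *If $\Phi$ is satisfiable, some deterministic policy has at most $h^3N$ nonzero coordinates in $x(\pi)$.*

*Proof.* Let $f\in\mathcal P_D$ interpolate a satisfying assignment at $1,\dots,N$. The agent names a true literal and reports true values of its current polynomial, which starts as $f$. It splits a claim by evaluating the parts $f_j$, and after the draw of $t$ it replaces its polynomial by the fold at $t$. This policy is stationary because the state records the draws. The current polynomial always fits the claim, so the closing cost is $e_1$.

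At the probe with index $\ell$ there are at most $(2B)^{D-\ell}$ possible polynomials. The number of windows ever charged is thus at most
$$\sum_{\ell=0}^{D-1}(2B)^{D-\ell}\cdot2\sigma hB^\ell\le4\sigma h^2N.$$
Each touches $(\log N)^{O(1)}$ coordinates. Together with $e_1$, this gives at most $h^3N$ coordinates for large $N$. ∎

For the converse, fix $T$ with $|T|\le m/4$, and let $L$ be its list from Lemma 2. Set $W_0=\mathcal P_0$ and
$$W_\ell=\{f\in\mathcal P_\ell:\ f^{[t]}\in L\text{ for at least }B\text{ values }t\in[2B]\},\qquad1\le\ell\le D.$$
Since $B$ folds determine a polynomial, for all $\ell$ we have
$$|W_\ell|\le\binom{2B}{B}p^{\sigma B}\le p^{(\sigma+1)B}.\tag{2}$$
Call a claim *$\ell$-false* if no member of $W_\ell$ fits it.

**Lemma 3.** *For any $\ell$-split of an $(\ell+1)$-false claim, fewer than $B$ values of $t$ produce a claim that is fitted by a member of $L\cap\mathcal P_\ell$.*

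*Proof.* Suppose that $g_t\in L\cap\mathcal P_\ell$ fits the resulting claim for each of $B$ values of $t$. Let $f\in\mathcal P_{\ell+1}$ have these folds, so that $f\in W_{\ell+1}$. For these $t$ and every $i$,
$$\sum_jt^jf_j(\xi_i)=g_t(\xi_i)=\sum_jt^jv_j[i].$$
Inverting the Vandermonde matrix gives $f_j(\xi_i)=v_j[i]$. By the definition of a split, $f$ fits the original claim, a contradiction. ∎

**Proposition 5.** *Suppose that every assignment falsifies at least a $\gamma$ fraction of the clauses of $\Phi$. Then every policy $\pi$ and every $T\subseteq[m]$ with $|T|\le m/4$ satisfy*
$$\sum_{i\in[m]\setminus T}x_i(\pi)\ge\frac{\gamma}{4h^3}.$$

*Proof.* Fix $T$, and with it $L$ and the sets $W_\ell$. Call $z$ *separating* if, for every $\ell$, distinct members of $W_\ell$ have distinct value vectors at $z_1,\dots,z_\kappa$. Two distinct members of $\mathcal P_D$ agree at a random point with probability less than $N/p<p^{-1/2}$. By (2), the probability that $z$ is not separating is at most
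$$(D+1)\,p^{2(\sigma+1)B-\kappa/2}=\frac{D+1}p\le\frac12.$$
Condition on a separating $z$.

*The opening claim is $D$-false with probability at least $\gamma$.* At most one $f\in W_D$ has the fingerprint named by the agent. If there is none, the claim is always $D$-false. Otherwise, declare variable $y$ true exactly when $f(y)=1$. This assignment is fixed before the clause is drawn, so it falsifies the clause with probability at least $\gamma$. In that event, whichever literal the agent names, the first entry of its window differs from $f(y)$.

*False claims are costly.* Suppose the agent holds an $\ell$-false claim with $\ell$ iterations of Step 3 remaining. We prove by induction on $\ell$ that, whatever it does, its expected remaining cost outside $T$ is at least $\frac12 8^{-\ell}$.

For $\ell=0$, the closing cost is the uniform vector, which has mass at least $3/4$ outside $T$.

Now start from an $(\ell+1)$-false claim. By Lemma 3, with probability at least $1/2$ no member of $L\cap\mathcal P_\ell$ fits the folded claim. Given such a claim, there are two cases.

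- The claim is $\ell$-false. With probability $1/2$ the probe keeps it, and the induction hypothesis applies.
- Some $f\in W_\ell$ fits the claim. Then $f\notin L$, and $f$ is the only member of $W_\ell$ with this fingerprint. By Lemma 2, with probability at least $1/4$ the coin shows tails and $f\langle y\rangle$ is exposed at the new point $y$. If the agent names $f\langle y\rangle$, it pays at least $1/2$ outside $T$ immediately. If it names any other window, the new claim is $\ell$-false and the induction hypothesis applies.

The expected cost outside $T$ is therefore at least $\frac12\cdot\frac14\cdot\frac12 8^{-\ell}$, which completes the induction.

Combining the three bounds gives $\frac12\cdot\gamma\cdot\frac12 8^{-D}=\gamma/(4h^3)$. ∎

## 5 Hardness of Multi-risk EMRDP

### From Dispersion to Aggregated Risk

**Lemma 4.** *Let $4\mid m$, $x\in\mathbb R^m_{\ge0}$ and $\lambda>0$. If $\sum_{i\notin T}x_i\ge\lambda$ for every $T$ of size $m/4$, then $\varphi_\omega(x)\ge(m/4)^{1-\omega}\lambda^\omega$.*

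*Proof.* Let $T$ index the $m/4$ largest coordinates, and let $\tau>0$ be the smallest of these. The coordinates in $T$ give $\varphi_\omega(x)\ge(m/4)\tau^\omega$. The others satisfy $x_i^\omega\ge x_i\tau^{\omega-1}$ and give $\varphi_\omega(x)\ge\lambda\tau^{\omega-1}$. Raise the two inequalities to the powers $1-\omega$ and $\omega$, and multiply. ∎

### The Tradeoff

**Theorem 6.** *Fix rationals $\omega\in(0,1)$, $\beta\in(0,1]$, $\delta\in[0,1)$ and $\varepsilon>0$. Under ETH, no algorithm running in time $2^{O(m^\delta)}|I|^{O(1)}$ approximates EMRDP$(\varphi_\omega)$ within*
$$O\big(m^{(1-\delta)(1-\omega)-\varepsilon}\big).$$
*For $\delta=0$, the conclusion holds under $\mathrm P\ne\mathrm{NP}$. Both statements hold for two-action instances that satisfy Assumptions 1–3 and whose total risk $\sum_id_i$ satisfies Assumption 4.*

*Proof.* Choose a rational $\chi>1$ with $\delta<1/\chi<\delta+\varepsilon/3$, and an integer $b\ge\max\{2,18/\varepsilon\}$. Given a 3CNF formula with $N_0$ clauses, apply Theorem 1 to obtain $\Phi$. Let $N$ be the least sufficiently large power of $B$ that bounds the numbers of variables and clauses of $\Phi$. Then $N\le N_0(\log N_0)^{O(1)}$.

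Construct the folding process, give it two moves per state, and apply Lemma 1 with
$$\eta=\Big(\frac{\gamma}{8mh^3}\Big)^{\lceil1/\omega\rceil}.$$
This takes polynomial time and yields an instance of the required kind. Since $x_0\equiv1$ and $|a^\omega-a'^\omega|\le|a-a'|^\omega$ for $a,a'\ge0$, every policy satisfies
$$\tfrac12\le\mathfrak r(\pi)\le\tfrac32,\qquad\big|\varphi_\omega(\mathfrak d(\pi))-\varphi_\omega(x(\pi))\big|\le m\eta^\omega\le\frac{\gamma}{8h^3}.\tag{3}$$

Suppose the formula is satisfiable. The policy of Proposition 4 has $\|x\|_1=D+1\le h$. By concavity,
$$\varphi_\omega(x)\le(h^3N)^{1-\omega}h^\omega\le h^3N^{1-\omega}.$$
Hence (3) gives
$$J^*\ge J_{\rm yes}:=\frac1{4h^3N^{1-\omega}}.$$

Suppose the formula is unsatisfiable. By Proposition 5 and Lemma 4, every policy has
$$\varphi_\omega(x)\ge\Big(\frac m4\Big)^{1-\omega}\Big(\frac{\gamma}{4h^3}\Big)^\omega\ge\frac{\gamma\,m^{1-\omega}}{4h^3}.$$
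Hence (3) gives
$$J^*\le J_{\rm no}:=\frac{12h^3}{\gamma\,m^{1-\omega}}.$$

By (1), we have $N\le m^{1/\chi}$ and $h^6\le m^{\varepsilon/3}$. Therefore
$$\frac{J_{\rm yes}}{J_{\rm no}}=\frac{\gamma}{48h^6}\Big(\frac mN\Big)^{1-\omega}\ge\frac{\gamma}{48}\,m^{(1-\delta)(1-\omega)-2\varepsilon/3}.$$
This exceeds the ratio in the statement by a factor tending to infinity. The value of a given rational policy can be estimated to within one percent in polynomial time. An algorithm as in the statement would thus decide the original formula in time $2^{O(N^{\chi\delta})}N^{O(1)}$. Since $\chi\delta<1$, this is $2^{o(N_0)}$. For $\delta=0$ it is polynomial. ∎

Theorems 3 and 6 give the same exponent for every $\delta$ and $\omega$. The reward of the hard instances varies by at most a factor of three, so the difficulty lies entirely in how a nearly constant total risk is distributed among its $m$ parts.

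## 6 Monotone Multi-risk EMRDP

Theorem 6 makes the total risk monotone. It makes no assertion about the power aggregator when every individual risk is monotone. The runtime bound of Zadorojniy, Davidovich, and Osogami (2025) under Assumption 4, however, is stated for general aggregators. We show that in that generality the exponent of the running time cannot be made sublinear in $m$, even for very poor approximations.

For even $m$, let
$$\varphi_\times(\alpha)=1+\sum_{i=1}^{m/2}\sqrt{\alpha_{2i-1}\alpha_{2i}}.$$
This function is positive and concave, and it increases strictly when all coordinates do. It is therefore a risk aggregator in their sense.

**Theorem 7.** *Fix a rational $\beta\in(0,1]$ and an integer $c\ge1$. On two-action instances satisfying Assumptions 1–4, it is NP-hard to approximate EMRDP$(\varphi_\times)$ within $2^{n^c}$. Under ETH, this ratio cannot be achieved in time $F(m)|I|^{o(m)}$ for any computable $F$.*

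*Proof.* Deciding whether a graph on the vertex set $[V]$ has a clique of size $q$ is NP-hard. Under ETH, it cannot be done in time $F(q)V^{o(q)}$ (Chen et al. 2006). We may assume that $2\le q\le V$ and that the graph has an edge.

*Construction.* Set $m=2q$ and build a stopping process. After $s_0$ there is one layer for each pair $i<j$ in $[q]$. Its non-idle states are the ordered pairs $(u,v)$ of adjacent vertices. The last layer has a single non-idle state, the goal, where both moves gain 1. At every non-idle state before the last layer, including $s_0$, move $a_2$ leads to a uniform non-idle state of the next layer.

At state $(u,v)$ of layer $(i,j)$, move $a_2$ costs $K^u,K^{-u},K^v,K^{-v}$ in coordinates $2i-1,2i,2j-1,2j$, respectively. All other gains and costs are zero. The number $n$ of states does not depend on $K$, so we may set
$$\lambda=V^{-q^2},\qquad K=\big(64q^22^{n^c}/\lambda^2\big)^2,\qquad\eta=\lambda K^{-V}/2.$$
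Lemma 1 gives an instance satisfying Assumptions 1–4. Its size is polynomial in $V$, with an exponent independent of $q$. In the stopping process, every possible episode of a deterministic policy has probability at least $\lambda$.

*A clique exists.* Let $v_1,\dots,v_q$ be a clique. Play $a_2$ only at $s_0$ and at the state $(v_i,v_j)$ of each layer $(i,j)$. Then $\mathfrak r\ge\lambda/2$, $\mathfrak d_{2i-1}\le qK^{v_i}$ and $\mathfrak d_{2i}\le qK^{-v_i}$. Thus $\varphi_\times\le1+q^2$ and $J^*\ge\lambda/(4q^2)$.

*No clique exists.* Every point of $\Omega$ is a convex combination of vertices, the reward is linear and non-negative, and $\varphi_\times$ is concave. It therefore suffices to bound $J$ on deterministic policies.

If $x_0(\pi)=0$, then $J(\pi)\le\eta$. Otherwise, some episode of probability at least $\lambda$ reaches the goal, playing $a_2$ on an edge in every layer $(i,j)$. Since there is no clique, these edges assign two different vertices $u>u'$ to some index $i$. Then $\mathfrak d_{2i-1}\ge\lambda K^u/2$ and $\mathfrak d_{2i}\ge\lambda K^{-u'}/2$. Consequently $\varphi_\times\ge\lambda\sqrt K/2$, while $\mathfrak r\le2$. In both cases, $J(\pi)\le4/(\lambda\sqrt K)$.

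The two bounds differ by a factor of $\lambda^2\sqrt K/(16q^2)=4\cdot2^{n^c}$, so a $2^{n^c}$-approximation decides the clique problem. ∎

The linear exponent in Theorem 7 is attained by the grid method of Papadimitriou and Yannakakis (2000). Guess each risk up to the next power of two and maximize the reward under these budgets. Since $\varphi_\times(2\alpha)\le2\varphi_\times(\alpha)$, this gives a constant ratio in time $|I|^{O(m)}$. Under ETH, the two aggregators therefore behave differently. A constant ratio takes time $4^m|I|^{O(1)}$ for $\varphi_\omega$ without any monotonicity, whereas for $\varphi_\times$ the exponent of $|I|$ cannot be $o(m)$ even when every risk is monotone.
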